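# An optimal approximation for single-source unsplittable flow in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-source unsplittable flow problem, $k$ commodities must be sent from a common source through a network with $m$ edges, each along one path. We study minimum relative congestion under the standard assumption that no demand exceeds the smallest capacity. Kolliopoulos and Stein gave a $(3.23+o(1))$-approximation. Dinitz, Garg and Goemans lowered the ratio to 2, spending $O(nm+km)$ time on $n$-vertex graphs to round a fractional flow. The known hardness bound was $3/2$.

We show that the rounding can be done in $O(k+m\log(m+k))$ time, with the paths returned in a table of linear size. For polynomially bounded integer data this gives a deterministic 2-approximation in $(m+k)^{1+o(1)}$ time, on directed and undirected graphs. We also prove that no smaller constant ratio is achievable in polynomial time unless P=NP. The hardness holds with uniform capacities and two demand values, both on undirected graphs and on directed acyclic graphs.

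## 1 Introduction

An instance of the *single-source unsplittable flow* problem consists of a network $G$ with edge capacities $c_e$, a source $s$, and $k$ commodities with sinks $t_1,\dots,t_k$ and demands $\rho_1,\dots,\rho_k$. All of commodity $i$ must travel on one $s$-$t_i$ path. As usual, the largest demand $\rho_{\max}$ is assumed to be at most the smallest capacity $c_{\min}$. In the *minimum congestion* version one looks for the least factor $\lambda\ge 1$ by which the capacities must be multiplied to accommodate all commodities.

Kleinberg [10] introduced the problem and gave the first constant ratios. Kolliopoulos and Stein [11] obtained ratio $3.23+o(1)$ from one maximum flow followed by a rounding phase that includes an $O(nm)$-time flow decomposition. Dinitz, Garg and Goemans [4] showed how to make any fractional flow unsplittable while adding at most $\rho_{\max}$ to each edge, which gives ratio 2. Their rounding takes $O(nm+km)$ time, and we know of no faster algorithm with this ratio. Maximum flows can now be found in almost-linear time [2], so rounding has become the bottleneck. For the version with edge costs, which we do not treat, see [15, 12].

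The ratio 2 is tight against the fractional optimum [4], but this does not exclude algorithms based on stronger relaxations. The known hardness bound is $3/2$, inherited from machine scheduling [13, 11]. Hardness within $2-\varepsilon$ was known when there are two sources [11], or when a cost budget must also be met [5].

**Our results.** We determine the best constant ratio for minimum congestion, assuming P$\ne$NP, and we attain it in almost-linear time.

**Minimum congestion.** We achieve the rounding guarantee of [4] in $O(k+m\log(m+k))$ time (Theorem 4.1). For integer capacities and demands at most $U$, this gives a deterministic 2-approximation in $O(k)+m^{1+o(1)}\log^2(kU)$ time (Theorem 4.2). The ratio is that of [4], and the running time is new. The paths can have total length $\Theta(kn)$, so they are returned in a table of size $O(m+k)$. Listing them all takes additional time linear in $m$ and their total length.

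**Hardness.** Unless P=NP, there is no polynomial-time $(2-\varepsilon)$-approximation for any $\varepsilon>0$, on undirected graphs or on directed acyclic graphs. In fact the additive guarantee cannot be lowered by a single unit. If a routing within the capacities exists and the data are integers, an overflow of at most $\rho_{\max}-1$ can be achieved in polynomial time. An overflow of at most $\rho_{\max}-2$ cannot, for any fixed $\rho_{\max}\ge2$, unless P=NP (Theorem 5.1).

**Small demands.** For every integer $h\ge1$, the best constant ratio for instances with $\rho_{\max}\le c_{\min}/h$ is exactly $1+1/h$, unless P=NP (Theorem 6.1).

**Sources of the techniques.** Moving commodities toward the source, and cancelling cycles so that flow rises only where at most one more commodity can pass, are ideas of [4]. Cutting a row of items into intervals and keeping fractional assignments in a forest are familiar from scheduling [14, 13]. Dynamic trees have been used before to cancel cycles and to round flows to integers [16, 9]. Our algorithm reorganizes the process so that commodities move in bulk, only $O(m)$ steps occur, and every cycle needed is a fundamental cycle of one dynamic forest.

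The hardness proof uses the monochromatic-clique argument of Chekuri and Khanna [3]. Its new part is a single-source network in which nested tight cuts hold the large commodities in place, even when the edges are undirected.

## 2 Preliminaries

The network $G=(V,E,c)$ is directed or undirected and has $n$ vertices and $m$ edges. Parallel edges and coinciding sinks are allowed. Demands are positive, every sink is reachable from $s$, and no vertex is isolated, so $n\le 2m$.

A *routing* $g$ consists of a simple $s$-$t_i$ path $P_i$ for each commodity $i$. Its flow on edge $e$ is $g_e=\sum_{i:\,e\in P_i}\rho_i$, and its *relative congestion* is $\max\{1,\max_e g_e/c_e\}$. A *fractional flow* is an ordinary flow from $s$ that meets all demands. Following [11], we name two conditions.

**C1.** Some fractional flow respects the capacities.

**C2.** $\rho_{\max}\le c_{\min}$.

The 1 in the definition of congestion is the usual convention. Without it, C2 could always be arranged by scaling the capacities.

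A *routing table* for $g$ is a data structure of $O(m+k)$ words that lists the values $g_e$. It produces any one path $P_i$ in $O(\log m)$ time per edge, and all the paths in $O(m+\sum_i|P_i|)$ time. Arithmetic operations have unit cost, and $T_1(n,m)$ denotes the time for one maximum flow computation.

We use the following known results.

**Theorem 2.1** *(a) [2] A maximum flow with integer capacities at most $U$, $U\ge 2$, can be found deterministically in $m^{1+o(1)}\log U$ time.*

*(b) [16] Given a flow $f$, one can find in $O(m\log m)$ time a flow $f'\le f$ with acyclic support and the same net inflow at every vertex.*

**Theorem 2.2** *A forest on $N$ nodes can be maintained under edge insertions, edge deletions and connectivity queries, together with either of the following sets of operations, in $O(\log N)$ amortized time per operation.*

*(a) (Dynamic trees [16, 6].) Each edge $\{y,z\}$ stores two readable numbers $\gamma(y,z)$ and $\gamma(z,y)$. On the tree path from $u$ to $v$ one can find the step $(y,z)$ that minimizes $\gamma(y,z)$. One can also subtract a number $\Delta$ from $\gamma(y,z)$ and add it to $\gamma(z,y)$ for all steps $(y,z)$ of the path.*

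*(b) (Euler tour trees [7, 17].) One can mark or unmark a node, and find a marked node in the tree of a given node if there is one.*

**Theorem 2.3** *[18] Unless P=NP, for no $\delta>0$ can the chromatic number of an $N$-vertex graph be estimated within a factor $N^{1-\delta}$ in polynomial time.*

## 3 Rounding a fractional flow

In this section we define three operations and show that any sequence of them that runs to completion gives a good routing. Section 4 shows how to find such a sequence quickly.

Let $f$ be a fractional flow. If $G$ is undirected, orient each edge along its net flow. Make $f$ acyclic by Theorem 2.1(b) and drop the edges without flow. No edge now enters $s$, since tracing its flow backward would reveal a cycle. Subdivide each edge $e$ by a new vertex $\mu_e$, and call the resulting acyclic digraph $G'$.

We maintain a directed multigraph $H$ with a *value* $x_a\ge0$ on each arc $a$.

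- The nodes of $H$ are *stations*, which are vertices of $G'$, and *open commodities*.
- An arc is either a *link*, which is an edge of $G'$ between two stations, or a *piece* $(u,i)$ from a station $u$ to an open commodity $i$.
- Every commodity that is not open *waits* in the list $L_v$ of exactly one station $v$.

Thus $H$ is acyclic. A commodity $i$ waiting at $v$ has an associated $v$-$t_i$ path $R_i$ in $G'$. A piece $a=(u,i)$ has an associated $u$-$t_i$ path $R_a$.

Initially $H=G'$, and both halves of edge $e$ have value $f_e$. Each commodity waits at its sink with the empty path. Write $x^{\rm in}$ and $x^{\rm out}$ for the total value entering and leaving a node. We maintain

$$x^{\rm in}(v)=x^{\rm out}(v)+\sum_{i\in L_v}\rho_i\ \text{ for stations } v\neq s,\qquad x^{\rm in}(i)=\rho_i\ \text{ for open } i. \tag{1}$$

**SETTLE$(i)$** applies to an open commodity $i$ with exactly one piece $a=(u,i)$. It deletes $a$ and the node $i$, appends $i$ to $L_u$, and sets $R_i=R_a$.

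**PUSH$(Z)$** applies to a cycle $Z$ of the undirected multigraph underlying $H$, traversed so that every link on $Z$ is crossed forward. Pieces may be crossed in either direction. Since $H$ is acyclic, $Z$ has a forward arc. Let $\Delta$ be the least value of a forward arc. The operation subtracts $\Delta$ from the forward arcs, adds $\Delta$ to the backward arcs, and deletes one forward arc whose value is now zero.

**DISSOLVE$(v)$** applies to a station $v\ne s$ with no outgoing link and at most one outgoing piece. Call that piece $a=(v,j)$ if it exists, and let $X=x^{\rm in}(v)$.

We divide $[0,X)$ into consecutive half-open intervals in two ways. The first division has an interval of length $\rho_i$ for each $i\in L_v$, in list order, followed by one of length $x_a$ for $a$. This is possible by (1). The second has an interval $I_b$ of length $x_b$ for each link $b=(w_b,v)$ entering $v$. Then:

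1. A commodity $i\in L_v$ whose interval lies inside some $I_b$ is appended to $L_{w_b}$, and $b$ is prepended to $R_i$.
2. Every other $i\in L_v$ becomes open. For each $I_b$ that meets its interval, it gets a piece $(w_b,i)$ with path $bR_i$.
3. For each $I_b$ that meets the interval of $a$, commodity $j$ gets a new piece $(w_b,j)$ with path $bR_a$.

The value of each new piece is the length of the corresponding intersection. Finally $v$ and its arcs are deleted.

**Lemma 3.1** *The operations preserve (1) and never increase the value of a link. Any sequence of operations creates at most $4m$ pieces and has length $O(m)$.*

*Proof.* In SETTLE we have $x_a=\rho_i$, so the balance at $u$ is unchanged. PUSH changes $x$ by a circulation and increases only pieces. DISSOLVE replaces the link $b$ leaving $w_b$ by waiting commodities and pieces of total size $x_b$. The pieces of a newly opened commodity $i$ sum to $\rho_i$, and those replacing $a$ sum to $x_a$. Hence (1) is preserved.

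Consider the intervals of the first division that meet $I_b$. All but the first and the last belong to commodities and lie inside $I_b$. So $b$ gives rise to at most two pieces before it is deleted. There are at most $2m$ links and none is ever created, so at most $4m$ pieces and $6m$ arcs ever exist. Each SETTLE or PUSH deletes an arc, and each DISSOLVE deletes one of at most $n+m$ stations. ∎

**Lemma 3.2** *Suppose a sequence of operations reduces $H$ to the single node $s$. Then the paths $R_i$ define a routing $g$ with $g_e<f_e+\rho_{\max}$ for every edge $e$.*

*Proof.* At the end all commodities wait at $s$, so each $R_i$ leads from $s$ to $t_i$. It is simple because $G'$ is acyclic. Edges dropped at the start are not used.

Fix a remaining edge $e=(w,v)$ and let $b=(w,\mu_e)$. A final path uses $e$ exactly when it contains $b$. The link $b$ is added to paths only during DISSOLVE$(\mu_e)$. If $b$ was deleted earlier, then $g_e=0$.

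Otherwise $b$ is the only link entering $\mu_e$ at that moment, and $X=x_b\le f_e$ by Lemma 3.1. Paths are never passed from one commodity to another. So the only commodities that can use $e$ are those then in $L_{\mu_e}$, together with $j$ if $\mu_e$ has a piece $a=(\mu_e,j)$ with $x_a>0$. Without such a piece, $g_e\le X\le f_e$. With one,

$$g_e\le (X-x_a)+\rho_j<f_e+\rho_{\max}.\qquad ∎$$

## 4 The approximation algorithm for minimum congestion

To find cycles for PUSH we maintain a set $F$ of arcs of $H$ that is a forest when directions are ignored. A piece outside $F$ is *pending*. The *clusters* are the connected components formed by the nodes of $H$ and the pieces in $F$. An *exit* of a cluster is a link in $F$ whose tail lies in the cluster. A cluster without an exit is a *root cluster*. We maintain:

$$F \text{ is a forest, and every cluster has at most one exit.} \tag{2}$$

**Lemma 4.1** *Assume (2). Every tree of $F$ contains exactly one root cluster. The path in $F$ from any node of the tree to any node of this cluster crosses all its links forward.*

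*Proof.* Contract the clusters of the tree. If there are $r$ of them, we get a tree with $r-1$ links, whose tails are distinct by (2). So exactly one cluster has no exit. Following exits from any cluster never repeats a cluster, and therefore traces the unique path to the root cluster. ∎

**Lemma 4.2** *Assume (1) and (2). Suppose that $H$ has a node other than $s$, no piece is pending, and neither SETTLE nor DISSOLVE applies. Then some link has its tail in a root cluster.*

*Proof.* Take a tree of $F$ containing a node other than $s$, and let $K$ be its root cluster. If $K=\{s\}$, the tree has another cluster, and Lemma 4.1 gives a link entering $s$. This is impossible. So $K$ is either a single node other than $s$ or a tree of pieces with at least two leaves.

In both cases $K$ contains a node $v\neq s$ incident with at most one piece. If $v$ were an open commodity, it would have exactly one piece by (1), and SETTLE would apply. So $v$ is a station. Since DISSOLVE$(v)$ does not apply, a link leaves $v$. ∎

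ALGORITHM ROUND$(G,s,f)$

**Step 1.** Build $H$ and set $F=\emptyset$. While $H$ has a node other than $s$, perform the first applicable step among Steps 2–4. Arcs deleted from $H$ also leave $F$, and new pieces are pending.

**Step 2.** If a piece $a=(u,i)$ is pending, remove from $F$ any exits of the clusters of $u$ and $i$. If these clusters differ, add $a$ to $F$. Otherwise apply PUSH to the cycle formed by $a$ and the path in $F$ from $i$ to $u$.

**Step 3.** If a SETTLE or DISSOLVE operation applies, perform it.

**Step 4.** Take a link $a=(u,v)$ with $u$ in a root cluster. If $u$ and $v$ lie in different trees, add $a$ to $F$. Otherwise apply PUSH to the cycle formed by $a$ and the path in $F$ from $v$ to $u$.

**Lemma 4.3** *Algorithm ROUND is well defined, maintains (2), and stops after $O(m)$ iterations.*

*Proof.* Removing arcs from $F$ preserves (2).

In Step 2, both clusters are root clusters once their exits are removed. If they differ, they lie in different trees by Lemma 4.1, and adding $a$ merges them into one root cluster. If they coincide, the cycle consists of pieces only, so PUSH applies.

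When Step 4 is reached, the link $a$ exists by Lemma 4.2. It is not in $F$, because the cluster of $u$ has no exit. Adding it between two trees preserves (2). If it closes a cycle instead, PUSH applies by Lemma 4.1.

Each execution of Step 2 deletes a piece or adds a piece to $F$, and pieces leave $F$ only when deleted. So Steps 2 and 3 run $O(m)$ times by Lemma 3.1. Each execution of Step 4 deletes an arc or adds a link to $F$. A link can be added again only after Step 2 has removed it, and Step 2 removes at most two links at a time. Hence Step 4 also runs $O(m)$ times. ∎

**Theorem 4.1** *Given a fractional flow $f$ in a directed or undirected network, Algorithm ROUND computes a routing table for a routing $g$ with $g_e<f_e+\rho_{\max}$ for every edge $e$. It is deterministic and runs in $O(k+m\log(m+k))$ time.*

*Proof.* The bound on $g_e$ follows from Lemmata 3.2 and 4.3. It remains to give the implementation. A commodity gets a fresh node each time it is opened. Every opening creates pieces, so $O(m)$ nodes ever exist.

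*Cycles.* Store $F$ in the structure of Theorem 2.2(a), and store the values of the other arcs explicitly. By (1) and acyclicity, every value is at most $\Lambda=\sum_i\rho_i$. For an arc $a=(y,z)$ of $F$, put $\gamma(y,z)=x_a$ and $\gamma(z,y)=3\Lambda-x_a$. A path minimum then finds a forward arc of least value whenever the path has a forward arc. A path update makes exactly the change required by PUSH. So a PUSH takes $O(\log m)$ amortized time.

*Clusters.* Store the pieces of $F$ in two copies of the structure of Theorem 2.2(b). In one copy mark the tails of exits. In the other mark the stations that have an outgoing link. Given a node, we can then find the exit of its cluster, or a link with tail in its cluster, in $O(\log m)$ amortized time.

*Choosing a step.* A list of pending pieces serves Step 2. Degree counters and a list of eligible nodes serve Step 3.

For Step 4, call a root cluster *useful* if it contains the tail of a link. Keep a stack that initially holds all nodes, and put both ends of an arc on it whenever the arc leaves $F$. In Step 4, discard nodes from the top until the top node still exists and lies in a useful cluster. Leave that node on the stack.

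Every useful cluster always has a node on the stack. Indeed, links are never created. So a new useful cluster arises only when an arc leaves $F$, or when two root clusters merge and one was already useful. Only $O(m)$ nodes are ever put on the stack, so these searches cost $O(m\log m)$ in total.

*Lists.* Store each $L_v$ in a balanced search tree with subtree sizes and demand sums. The initial trees are built in $O(n+k)$ time. Concatenation and splitting at a given prefix sum take $O(\log(k+1))$ time.

If $r$ links enter $v$, then DISSOLVE$(v)$ cuts $L_v$ into at most $r$ blocks and at most $r$ single commodities. Each block is appended whole to another list, and the single commodities are opened. This takes $O((r+1)\log(m+k))$ time, for a total of $O(m\log(m+k))$.

*The table.* The paths $R_i$ and $R_a$ are not stored explicitly. A list changes only by appending until its station is dissolved, so positions in it are stable. When a nonempty block moves from $L_v$ to $L_w$, create a *record* at $v$. It holds the block's range of positions in $L_v$, its first position in $L_w$, its total demand, and the link $(w,v)$.

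Each piece stores the first link of its path and a pointer to the piece it replaced, if any. Suppose a commodity opened at $v$ is next settled at $u$. Follow the pointers from its last piece to recover the $u$-$v$ path, and create at $v$ a record for a block of one commodity with this path. Each piece is visited at most once in this way, so the records have total size $O(m)$.

At the end, the records at each $v\ne s$ partition the positions of $L_v$, and we sort them. We also keep the initial position of each commodity. To produce $P_i$, start from that position at $t_i$, find the record containing it by binary search, move to the corresponding position in the next list, and continue until $s$ is reached. To produce all paths in $O(m+\sum_i|P_i|)$ time, replay the records in order of creation, using arrays for the lists. To obtain the values $g_e$, add the demand of each record to the links on its path. ∎

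We can now state the main algorithmic result.

**Theorem 4.2** *Consider an instance on a directed or undirected graph.*

*(a) Under C1, a routing table with $g_e<c_e+\rho_{\max}$ for all $e$ can be found in $O(T_1(n,m)+k+m\log(m+k))$ time.*

*(b) Suppose capacities and demands are integers in $[1,U]$, $U\ge2$. Whether or not C1 holds, a routing table for a $(1+\rho_{\max}/c_{\min})$-approximation of the minimum relative congestion can be found deterministically in $O(k)+m^{1+o(1)}\log^2(kU)$ time.*

*Under C2 both algorithms are 2-approximations.*

*Proof.* For (a), apply Theorem 4.1 to a fractional flow that respects the capacities.

For (b), let $\lambda_0\in[1,kU]$ be the optimum congestion. Let $\lambda$ be the least multiple of $U^{-2}$ in $[1,kU]$ for which the capacities $\lambda c$ admit a fractional flow. Then $\lambda<\lambda_0+U^{-2}$. After summing the demands at each vertex, binary search finds $\lambda$ with $O(\log(kU))$ maximum flows. When multiplied by $U^2$, their capacities are integers at most $kU^4$, so Theorem 2.1(a) gives the stated time.

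Rounding the flow for $\lambda$ by Theorem 4.1 gives

$$g_e-\rho_{\max}-\lambda_0c_e<c_e/U^2\le 1/U .$$

The number $\lambda_0$ is a fraction with some denominator $d\le U$. The left side is a multiple of $1/d$, so it is at most zero. Since $\lambda_0\ge1$,

$$g_e/c_e\le\lambda_0+\rho_{\max}/c_{\min}\le(1+\rho_{\max}/c_{\min})\lambda_0 .\qquad ∎$$

## 5 A hardness result for a single source

Fix integers $h\ge1$ and $D\ge2$, and set

$$c=hD+1,\qquad B=2D^2 .$$

In this section every edge has capacity $c$. A commodity is *large*, with demand $D$, or *small*, with demand 1. Call a routing *light* if every edge has flow at most $c+D-2=(h+1)D-1$. In a light routing an edge carries at most $h$ large commodities. If it carries exactly $h$, it carries at most $D-1$ small ones.

Given a graph $\Gamma$ on vertices $1,\dots,N$ and an integer $1\le q\le N$, we build an instance $I(\Gamma,q)$. We describe it with directed edges, and the undirected version ignores the directions. Put $\kappa=1$ in the directed version and $\kappa=2$ in the undirected one.

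- **Ends.** For each vertex $p$ of $\Gamma$ there are vertices $a_p$ and $b_p$, and $q$ parallel edges from $s$ to $a_p$. Vertex $a_p$ is the sink of $q-1$ large commodities, and $b_p$ is the sink of $q(h-1)+1$ large commodities.
- **Tracks.** For each $p$ and each color $j\in\{1,\dots,q\}$ there is a path from $a_p$ to $b_p$, called *track* $(p,j)$. Its internal vertices are new and are alternately *hubs* and *sites*, beginning and ending with a hub. It has one site $(p,j,Q)$ for each $B$-vertex clique $Q$ of $\Gamma$ containing $p$. Each site is the sink of $\kappa D$ small commodities.
- **Hubs.** Each hub has $2D$ parallel edges from $s$ and is the sink of $2Dh$ large commodities.
- **Chains.** For each clique $Q=\{p_1<\dots<p_B\}$ and each color $j$, *chain* $(Q,j)$ is the sequence $s,(p_1,j,Q),\dots,(p_B,j,Q)$. Each member is joined to the next by $2D$ parallel edges. The last member is also the sink of $2Dh$ large commodities.

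Since $B$ is a constant, the instance has polynomial size. Edges outside the tracks are *supply edges*. Give $s$ level 0, and give level $p$ to all vertices on the tracks $(p,j)$, including $a_p$ and $b_p$. Track edges stay within a level, and supply edges lead to a strictly higher level. In particular the directed version is acyclic.

**Lemma 5.1** *If $\Gamma$ is $q$-colorable, then $I(\Gamma,q)$ has a routing that respects the capacities.*

*Proof.* Fix a proper coloring, and call track $(p,j)$ *chosen* if $p$ has color $j$.

Send $h$ large commodities along every supply edge. This serves the large commodities of the hubs and chains, and brings $qh$ large commodities to each $a_p$. Of these, $q-1$ stay at $a_p$. The others continue to $b_p$, with $h$ on the chosen track and $h-1$ on each other track. Every supply edge has one unit of capacity left, and every edge of an unchosen track has $D+1$ units left.

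A site on an unchosen track receives $D$ small commodities from the preceding hub. In the undirected version it also receives $D$ from the following hub. Each track edge gets at most $D$ additional units. Each hub forwards at most $2D$ small commodities, which reach it on distinct supply edges.

A site on a chosen track receives its $\kappa D\le2D$ small commodities along its chain, on edge-disjoint paths. The vertices of a clique have distinct colors, so each chain contains at most one such site. Thus every supply edge carries at most one small commodity. ∎

**Lemma 5.2** *If $I(\Gamma,q)$ has a light routing, then the vertices of $\Gamma$ can be divided into $q$ classes, none of which contains a $B$-vertex clique.*

*Proof.* We first show that every supply edge carries exactly $h$ large commodities, all in the forward direction.

Let $V_p$ be the set of vertices of level at least $p$, where $p\ge1$. The edges with exactly one end in $V_p$ are supply edges pointing into $V_p$. They and the large commodities with sinks in $V_p$ fall into matching groups:

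- for each $p'\ge p$, the $q$ edges into $a_{p'}$ and the $qh$ large commodities of $a_{p'}$ and $b_{p'}$;
- for each hub in $V_p$, its $2D$ supply edges and its $2Dh$ large commodities;
- for each chain ending in $V_p$, the $2D$ edges on which it enters $V_p$ and its $2Dh$ large commodities.

So the number of these commodities is exactly $h$ times the number of edges in the cut. Each of them crosses the cut inward, and no edge carries more than $h$ large commodities. Hence every edge of the cut carries exactly $h$, all inward. Every supply edge lies in such a cut, namely the one given by the level of its head. This proves the claim.

Let $\varphi_e$ be the number of large commodities crossing $e$ forward minus the number crossing it backward. At each vertex other than $s$, the net inflow of $\varphi$ equals the number of large commodities ending there. At a hub or a site, the supply edges alone account for this number. Therefore $\varphi$ has a constant value $\varphi(p,j)$ along each track $(p,j)$.

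The balance at $a_p$ gives

$$\sum_{j=1}^q\varphi(p,j)=qh-(q-1)=q(h-1)+1 .$$

So $\varphi(p,j)\ge h$ for some $j$. Put $p$ in one such class $j$. Every edge of track $(p,j)$ then carries $h$ large commodities.

Suppose class $j$ contains a $B$-vertex clique $Q$. Let $S$ be the set of the $B$ sites of chain $(Q,j)$. A path can enter $S$ only by one of the first $2D$ edges of the chain or by one of $\kappa B$ track edges. Each of these edges carries $h$ large commodities, and hence at most $D-1$ small ones. The $\kappa DB$ small commodities of $S$ must all enter it, so

$$\kappa DB\le(D-1)(2D+\kappa B).$$

This says that $\kappa B\le2D(D-1)$, contradicting $B=2D^2$. ∎

The next lemma is a standard Ramsey-type bound, which we use as in [3].

**Lemma 5.3** *A graph with at most $N$ vertices and no $B$-vertex clique has chromatic number at most $3N^{1-1/B}$.*

*Proof.* We claim that for integers $t\ge1$ and $r\ge2$, a graph with at least $t^{r-1}$ vertices and no $r$-vertex clique has an independent set of size $t$. For $r=2$ the graph has no edges. For $r>2$, if some vertex has at least $t^{r-2}$ neighbors, apply induction to them. Otherwise the greedy algorithm finds at least $t^{r-1}/t^{r-2}=t$ independent vertices.

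Now take $t=\lfloor N^{1/B}\rfloor\ge N^{1/B}/2$. Remove independent sets of size $t$ until fewer than $t^{B-1}$ vertices remain, and give each remaining vertex its own color. This uses at most $N/t+t^{B-1}\le3N^{1-1/B}$ colors. ∎

**Theorem 5.1** *Fix integers $h\ge1$ and $D\ge2$. Consider instances in which all capacities equal $c=hD+1$ and all demands lie in $\{1,D\}$. Unless P=NP, no polynomial-time algorithm distinguishes between the following cases:*

*(i) some routing respects the capacities;*

*(ii) every routing sends at least $c+D-1$ units through some edge.*

*This holds for undirected graphs and also for directed acyclic graphs.*

*Proof.* Suppose an algorithm accepts in case (i) and rejects in case (ii). Run it on $I(\Gamma,q)$ for $q=1,\dots,N$, and let $q^*$ be the least value accepted. By Lemma 5.1, $q^*$ exists and is at most the chromatic number $\chi(\Gamma)$.

The instance $I(\Gamma,q^*)$ is not in case (ii), so it has a light routing. Lemmata 5.2 and 5.3 then give $\chi(\Gamma)\le3N^{1-1/B}q^*$. For $N\ge3^{2B}$ this estimates $\chi(\Gamma)$ within a factor $N^{1-1/(2B)}$. Smaller graphs have constant size and can be solved exactly. Theorem 2.3 now implies P=NP. ∎

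The theorem remains true for simple graphs with distinct sinks. Subdivide every edge, and move each commodity to its own leaf, attached to its sink by an edge of capacity $c$.

## 6 Small demands and a comparison with scheduling

In case (i) of Theorem 5.1, Theorem 4.2(a) finds a routing with flow at most $c+D-1$ on every edge. An algorithm that always achieved $c+D-2$ in case (i) would separate the two cases, since its output can be checked. The additive upper and lower bounds therefore meet exactly. In terms of ratios we obtain the following.

**Theorem 6.1** *Let $h\ge1$ be an integer. For instances with integer data and $\rho_{\max}\le c_{\min}/h$, minimum relative congestion can be approximated within $1+1/h$ in the time of Theorem 4.2(b).*

*Unless P=NP, for no $\varepsilon>0$ can even the optimum value be approximated within $1+1/h-\varepsilon$ in polynomial time. This holds under C1, with uniform capacities and two demand values, on undirected graphs and on directed acyclic graphs. In particular, the best constant ratio under C2 is exactly 2 unless P=NP.*

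*Proof.* The upper bound is Theorem 4.2(b). For the lower bound, choose $D$ so large that

$$\frac{c+D-1}{c}=\frac{(h+1)D}{hD+1}>1+\frac1h-\varepsilon .$$

The instances of Theorem 5.1 satisfy $\rho_{\max}\le c_{\min}/h$. Those that violate C1 are recognized by one maximum flow and are not in case (i). Among the others, the optimum is 1 in case (i) and at least $(c+D-1)/c$ in case (ii). A $(1+1/h-\varepsilon)$-approximation would tell them apart. ∎

The earlier bound of $3/2$ comes from minimizing makespan when each job has a fixed length and may run only on a subset of the machines [13, 11]. For that problem the optimum value can be estimated within $11/6+\varepsilon$ in polynomial time [8]. By Theorem 6.1, single-source unsplittable flow is strictly harder to estimate than this special case, unless P=NP.

For general unrelated machines, hardness within $2-\varepsilon$ was recently proved under the Almost-Exponential Time Hypothesis [1]. There the length of a job depends on the machine, so the reduction from scheduling to unsplittable flow does not apply.
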